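\documentclass{amsart}
\usepackage{amsmath,amssymb,esint}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{teo}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nH}{\nabla_H}
\newcommand{\dH}{\operatorname{div}_H}
\newcommand{\Ex}{\operatorname{Ex}}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{Continuity of the traffic intensity and congestion bottlenecks in Carnot groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Congested optimal transport, Wardrop equilibrium, Heisenberg group, very degenerate equations, Liouville theorem}

\begin{abstract}
We prove that horizontal Wardrop equilibria in the Heisenberg group, and in every Carnot group of step two, have continuous traffic intensity. The cost of travelling on an empty road is positive, and the data belong to the Lorentz space $L^{N,1}$, where $N$ is the homogeneous dimension. This is a subelliptic version of the theorem of Colombo and Figalli on very degenerate equations, and it follows from a Liouville theorem for entire Lipschitz solutions. We also show that the result is false in general Carnot groups: in step five, the intensity can be discontinuous far from all origins and destinations.
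\end{abstract}

\maketitle

\section{Introduction}

The equilibrium theory of congested traffic begins with Wardrop \cite{Wardrop} and Beckmann \cite{Beckmann} in 1952. In the continuous model of Carlier, Jimenez and Santambrogio \cite{CJS}, a measure $Q$ on curves produces a traffic intensity $i_Q$. The intensity in turn produces a metric $g(i_Q)\,ds$, and at equilibrium $Q$ charges only geodesics of this metric. A priori $i_Q$ is merely summable, so the cost of an individual route is not defined. This is why the continuity of $i_Q$ is a basic question for the model. Brasco, Carlier and Santambrogio \cite{BCS} reduced it to a question about an elliptic equation. In a realistic model $g(0)>0$, and this equation has no ellipticity at all where the gradient has length at most $g(0)$. Continuity was proved by Santambrogio and Vespri \cite{SV} in the plane, and by Colombo and Figalli \cite{CF} in every dimension. See \cite{BDGP} and \cite{Strunk} for systems and for variable coefficients.

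Circelli and Citti \cite{CC} formulated the model in the Heisenberg group $\mathbb H^n$ and proved that equilibria exist. Its minimal flow and dual formulations are studied in \cite{CClop}. For $g(i)=1+i^{p-1}$ and $q=p/(p-1)$, the optimal flow between two measures $\mu$ and $\nu$ is the vector field $\sigma$ in
\begin{equation}\label{model}
\dH\sigma=\mu-\nu,\qquad \sigma=(|\nH u|-1)_+^{q-1}\frac{\nH u}{|\nH u|}.
\end{equation}
For the $q$-Laplacian, which corresponds to $g(i)=i^{p-1}$, gradient regularity is known in $\mathbb H^n$ \cite{Zhong,MZ,MS} and in step two \cite{CM}. Lipschitz estimates for an orthotropic equation are given in \cite{CCC}. These results rest on estimates for the derivatives of $u$ along the center of the group, which appear whenever the equation is differentiated horizontally. Such derivatives need not exist for \eqref{model}, because every $1$-Lipschitz function solves the homogeneous equation. The Euclidean proofs also differentiate the equation, and so they meet the same obstacle. As far as we know, the continuity of $\sigma$ has not been established in any non-commutative group.

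In this paper we prove it in $\mathbb H^n$ and in all Carnot groups of step two, for every $p>1$. Theorem \ref{main} states that $u$ is locally Lipschitz and $\sigma$ is continuous as soon as the right-hand side is locally in $L^{N,1}$. This is the borderline assumption of the nonlinear Stein theorems \cite{KM,MS}, and it is weaker than the summability required in \cite{CF}. The theorem covers anisotropic equations that degenerate on a strictly convex body. It follows that the congested metric is continuous, and that equilibrium routes minimize its length in the classical sense (Theorem \ref{wardrop}). This interior statement does not need the restriction $p<N/(N-1)$ under which the congested metric is defined in \cite{CC}.

We then prove that an assumption on the group is necessary. For every $p>1$ there is a Carnot group of step five in which \eqref{model}, with zero right-hand side, has a solution with $|\sigma|$ discontinuous (Theorem \ref{counter}). For $p=2$ this solution is locally Lipschitz. Thus a homogeneous geometry, with no obstacles, can force traffic through arbitrarily small bottlenecks. We do not settle steps three and four, and our modulus of continuity is not explicit.

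The heart of the positive result is a Liouville theorem: in step two, an entire Lipschitz solution has constant flux. We never differentiate the equation. Instead, we compare a solution with its central translates and estimate the difference along the flow lines of $\sigma$. In step two, a long horizontal curve can be modified so as to shift its endpoint along the center at negligible cost. This forces every flow line that sees a dependence on the center to carry a definite amount of energy per unit length, which a Caccioppoli inequality forbids. The counterexample uses curves that lack this flexibility. They pass from one abnormal line to another, like the heteroclinic geodesics of Bravo-Doddoli and Montgomery \cite{BM}.

The paper is organized as follows. Section 2 fixes the setting and recalls the known results we need. Section 3 contains gradient estimates, and Section 4 the Liouville theorem. In Section 5 we prove continuity and apply it to Wardrop equilibria. Section 6 contains the counterexample.

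\section{Preliminaries}

\subsection{Carnot groups}

A \emph{Carnot group} $\G$ of step $s$ is a connected, simply connected Lie group whose Lie algebra has a stratification $\mathfrak g_1\oplus\dots\oplus\mathfrak g_s$; see \cite{BLU}. The group $\mathbb H^n$ has step two. We fix an orthonormal basis $X_1,\dots,X_m$ of $\mathfrak g_1$, with $m\ge2$, and identify horizontal vectors with elements of $\R^m$. We set $\nH u=(X_1u,\dots,X_mu)$ and $\dH\sigma=\sum_k X_k\sigma_k$, and we denote the horizontal Sobolev spaces by $HW^{1,q}$.

We write $0$ for the identity, $\delta_\rho$ for the dilations, and $B_\rho(x)$ for the balls of the Carnot--Carath\'eodory distance $d_{CC}$, with $B_\rho=B_\rho(0)$. The Haar measure of $B_\rho$ is $|B_1|\rho^N$, where $N$ is the \emph{homogeneous dimension}. Lipschitz continuity always refers to $d_{CC}$. We use freely the Sobolev, Poincar\'e and Rellich theorems on balls \cite{GN}, and the almost everywhere differentiability of Lipschitz functions \cite{Pansu}.

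Let $x\mapsto\bar x$ be the projection homomorphism from $\G$ onto $\R^m$. A function $\ell(x)=c+\xi\cdot\bar x$ is called \emph{affine}, and $\nH\ell=\xi$. For a horizontal curve $\gamma$, we denote by $\dot\gamma\in\R^m$ the velocity of $\bar\gamma$. We set $L_\phi(\gamma)=\int\phi(\gamma)|\dot\gamma|$ and $\ell_H(\gamma)=L_1(\gamma)$. Mollification means $(\varrho_\tau*v)(x)=\int\varrho_\tau(y)v(y^{-1}x)\,dy$; it commutes with $\nH$.

\subsection{Congested optimal transport and its equation}

Let $\Omega\subset\G$ be a bounded domain with $|\partial\Omega|=0$, and let $\mu,\nu$ be probability measures on $\overline\Omega$. As in \cite{CC}, a \emph{horizontal traffic plan} is a probability measure $Q$ on horizontal curves $[0,1]\to\overline\Omega$ whose initial and final points have laws $\mu$ and $\nu$. Its \emph{intensity} $i_Q$ and its \emph{flow} $\sigma_Q$ are defined by
\[
\int\phi\,di_Q=\int L_\phi(\gamma)\,dQ(\gamma),\qquad
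\int\varphi\cdot d\sigma_Q=\int\!\!\int_0^1\varphi(\gamma)\cdot\dot\gamma\,dt\,dQ(\gamma).
\]
Fix $p\in(1,\infty)$ and $q=p/(p-1)$. We assume that the congestion function satisfies
\begin{equation}\label{G}
g\in C([0,\infty))\cap C^1((0,\infty)),\quad g(0)>0,\quad g'>0,\quad \lim_{i\to\infty}i^{2-p}g'(i)\in(0,\infty).
\end{equation}
With $G(i)=\int_0^ig$, the \emph{congested optimal transport problem} is
\begin{equation}\label{COT}
\min\Big\{\int_\Omega G(i_Q)\,dx:\ i_Q\in L^p(\Omega)\Big\}.
\end{equation}

We study the equation
\begin{equation}\label{eq}
\dH a(\nH u)=f,\qquad a=\nabla F,
\end{equation}
under the following assumptions, which hold throughout the paper.
\begin{itemize}
\item[(F1)] $F:\R^m\to[0,\infty)$ is convex and $C^1$. The set $E=\{F=0\}$ is compact and strictly convex, and has $0$ in its interior. Outside $E$, the function $F$ is $C^2$ with positive definite Hessian.
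\item[(F2)] As $\lambda\to\infty$, the fields $a_\lambda(\xi)=\lambda^{1-q}a(\lambda\xi)$ converge in $C^1_{loc}(\R^m\setminus\{0\})$ to a field $a_\infty$ with $Da_\infty$ positive definite. We set $a_\infty(0)=0$.
\end{itemize}
Solutions are weak solutions in $HW^{1,q}_{loc}$, and $\sigma=a(\nH u)$ is the \emph{flux} of $u$. If $g$ satisfies \eqref{G}, then the Legendre transform $F$ of $G(|\cdot|)$ satisfies (F1) and (F2). In this case
\begin{equation}\label{ag}
E=\{|\xi|\le g(0)\},\qquad a(\xi)=g^{-1}(|\xi|)\,\xi/|\xi|\quad\text{for }\xi\notin E.
\end{equation}

We need two known regularity results. The first is contained in \cite[Theorem 1.1]{CF}, and the second in \cite[Theorems 1.1 and 1.3]{CM}.

\begin{teo}\label{thCF}
Let $U$ be an $L$-Lipschitz solution of $\operatorname{div}a(\nabla U)=0$ in the unit ball of $\R^m$. Then $a(\nabla U)$ is continuous. In the ball of radius $1/2$, it has a modulus of continuity depending only on $F$ and $L$.
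\end{teo}

\begin{teo}\label{thCM}
Let $\G$ have step at most two, and let $\dH a_\infty(\nH v)=0$ in $B_{1/2}$. Then $\|\nH v\|_{C^{0,\alpha}(B_{1/8})}\le C\|\nH v\|_{L^q(B_{1/2})}$, where $\alpha>0$ and $C$ depend only on $\G$ and $a_\infty$.
\end{teo}

Let $\|v\|=\max_{\xi\in E}\xi\cdot v$. This is a norm, possibly not symmetric. It is $C^1$ away from $0$ because $E$ is strictly convex. If $u$ is locally Lipschitz and $\nH u\in E$ a.e.\ in an open set, then mollification gives
\begin{equation}\label{upper}
u(\gamma(T))-u(\gamma(0))\le\int_0^T\|\dot\gamma\|\,dt
\end{equation}
for every horizontal curve in that set. We put
\[
D(\xi,\xi')=(a(\xi)-a(\xi'))\cdot(\xi-\xi')\ge0.
\]

\begin{lemma}\label{alg}
We have $a(\xi)\cdot\xi\ge\|a(\xi)\|$, and $a(\xi)=a(\xi')\neq0$ implies $\xi=\xi'$. For all $L,\theta>0$ there is $C$ such that, for $|\xi|,|\xi'|\le L$,
\begin{align}
|a(\xi)-a(\xi')|&\le\theta+CD(\xi,\xi'),\label{alg1}\\
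|a(\xi)|\,(|\xi-\xi'|-\theta)_+&\le CD(\xi,\xi').\label{alg2}
\end{align}
\end{lemma}

\begin{proof}
Monotonicity gives $a(\xi)\cdot(\xi-\eta)\ge0$ for every $\eta\in E$, which is the first claim. If $\xi\ne\xi'$ and $D(\xi,\xi')=0$, then (F1) forces the segment $[\xi,\xi']$ to lie in $E$, so $a(\xi)=a(\xi')=0$. This gives the second claim and, by compactness, \eqref{alg1}.

Suppose that \eqref{alg2} fails. Then there are $\xi_j\to\xi$ and $\xi_j'\to\xi'\ne\xi$ such that $S_j=|a(\xi_j)|+|a(\xi_j')|>0$ and $D(\xi_j,\xi'_j)/S_j\to0$. In particular $\xi,\xi'\in E$. Along a subsequence, $a(\xi_j)/S_j\to n$ and $a(\xi_j')/S_j\to n'$, with $|n|+|n'|=1$. The linear forms $n$ and $n'$ attain their maxima over $E$ at $\xi$ and $\xi'$ respectively. Since $n\cdot(\xi-\xi')+n'\cdot(\xi'-\xi)=0$, both terms vanish. So a nonzero linear form has two maximum points in $E$, contrary to strict convexity.
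\end{proof}

\begin{lemma}\label{stab}
Let $u_j$ solve \eqref{eq} with data $f_j\to0$ in $L^1_{loc}$. Suppose that $|\nH u_j|\le L$ and that $u_j\to u$ locally uniformly. Then $a(\nH u_j)\to a(\nH u)$ in $L^1_{loc}$, and $\dH a(\nH u)=0$.
\end{lemma}

\begin{proof}
Test the equation with $\eta(u_j-u)$, where $\eta$ is a cutoff function. Since $\nH u_j\to\nH u$ weakly${}^*$, we get $\int\eta D(\nH u_j,\nH u)\to0$. Now apply \eqref{alg1}.
\end{proof}

\section{Gradient estimates}

In this section we control the gradient of a solution that is close to a nondegenerate affine function, and we deduce a Lipschitz bound. The arguments are perturbative and follow Euclidean models; see \cite{CF2} for the first and \cite{CE} for the second.

Let $q_-=\min\{q,2\}$ and $q_+=\max\{q,2\}$. Fix $r\in(1,N)$ with $1/r<1/N+1-1/q_-$, so that $HW_0^{1,q_-}(B_1)\subset L^{r'}(B_1)$. Define
\[
P_f(x,\rho)=\sum_{k\ge0}2^{-k}\rho\Big(\fint_{B_{2^{-k}\rho}(x)}|f|^r\Big)^{1/r}.
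\]
Let $f^*$ be the decreasing rearrangement of $f$. Then $\|f\|_{L^r(B)}\le C\int_0^{|B|}f^*(t)t^{1/r-1}dt$, and summing a geometric series gives
\begin{equation}\label{lorentz}
P_f(x,\rho)\le C\int_0^{|B_\rho|}f^*(t)\,t^{1/N-1}\,dt.
\end{equation}
By definition, $f\in L^{N,1}$ when this integrand is summable on $(0,\infty)$. In that case $P_f(x,\rho)\to0$ uniformly in $x$ as $\rho\to0$.

If $u$ solves \eqref{eq}, then $v(y)=(u(x\delta_\rho y)-c)/(\lambda\rho)$ solves
\begin{equation}\label{scale}
\dH a_\lambda(\nH v)=\tilde f,\qquad \tilde f(y)=\lambda^{1-q}\rho f(x\delta_\rho y),
\end{equation}
and $P_{\tilde f}(0,1)=\lambda^{1-q}P_f(x,\rho)$. By (F2), uniformly for $\lambda\in[1,\infty]$,
\begin{equation}\label{growth}
|a_\lambda(\xi)|\le C(1+|\xi|^{q-1}),\qquad a_\lambda(\xi)\cdot\xi\ge c|\xi|^q-C.
\end{equation}
The set $\mathcal U=\{(\lambda,\xi):a_\lambda(\xi)\ne0\}$ is open in $[1,\infty]\times\R^m$. On $\mathcal U$ the matrix $Da_\lambda(\xi)$ is continuous, symmetric and positive definite.

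\subsection{Flat solutions}

We use the convex function $\Psi(t)=t^2(1+t)^{q-2}$ and the excess
\[
\Ex(v,B_\rho(x))=\Big(\fint_{B_\rho(x)}\Psi(|v|/\rho)\Big)^{1/2}.
\]

\begin{lemma}\label{decay}
For each compact $\mathcal K\subset\mathcal U$ there are $\varepsilon_0,C_0>0$ and a dyadic number $\theta\le1/4$ with the following property. Let $\dH a_\lambda(\nH u)=f$ in $B_1$, and let $\ell$ be affine with $(\lambda,\nH\ell)\in\mathcal K$. Suppose that, for some $0<\varepsilon\le\varepsilon_0$,
\[
\Ex(u-\ell,B_1)\le\varepsilon,\qquad \Big(\fint_{B_1}|f|^r\Big)^{1/r}\le\varepsilon_0\varepsilon.
\]
Then some affine $\ell'$ satisfies $|\nH\ell'-\nH\ell|\le C_0\varepsilon$ and $\Ex(u-\ell',B_\theta)\le\varepsilon/2$.
\end{lemma}

Here and below, a dyadic number is a power of $1/2$.

\begin{proof}
Let $A=Da_\lambda(\xi)$ with $(\lambda,\xi)\in\mathcal K$. Suppose that $\dH(A\nH v)=0$ in $B_{1/2}$ and $\int_{B_{1/2}}v^2\le|B_1|$. The interior estimates for sub-Laplacians and the stratified Taylor formula \cite{BLU,Hormander} give an affine $\ell_v$ with
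\[
|\nH\ell_v|\le C_0,\qquad |v-\ell_v|\le C_0\rho^2\quad\text{in }B_\rho,\quad\rho\le1/4,
\]
where $C_0$ depends only on $\mathcal K$. Fix $\theta$ with $C_0\theta\le1/4$.

If no $\varepsilon_0$ works, there are counterexamples $u_j,\ell_j,\lambda_j,f_j,\varepsilon_j$ with $\varepsilon_j\to0$ and $f_j/\varepsilon_j\to0$ in $L^r$. Put $\xi_j=\nH\ell_j$ and
\[
v_j=\frac{u_j-\ell_j}{\varepsilon_j},\qquad
b_j(\zeta)=\frac{a_{\lambda_j}(\xi_j+\varepsilon_j\zeta)-a_{\lambda_j}(\xi_j)}{\varepsilon_j},\qquad
\Psi_j(t)=\frac{\Psi(\varepsilon_jt)}{\varepsilon_j^2}.
\]
Then $\dH b_j(\nH v_j)=f_j/\varepsilon_j$ and $\fint_{B_1}\Psi_j(|v_j|)\le1$. Along a subsequence, $b_j(\zeta)\to A\zeta$ locally uniformly, for some $A$ as above. Moreover
\[
b_j(\zeta)\cdot\zeta\ge c\Psi_j(|\zeta|),\qquad |b_j(\zeta)|\,|\zeta|\le C\Psi_j(|\zeta|).
\]
These bounds follow from ellipticity near $\mathcal K$ when $\varepsilon_j|\zeta|$ is small, from \eqref{growth} when it is large, and from monotonicity in between.

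Since $q_-\le t\Psi_j'/\Psi_j\le q_+$, distinguishing the cases $s\le\tau t$ and $s>\tau t$ gives
\begin{equation}\label{young}
s\,\Psi_j(t)/t\le\tau\Psi_j(t)+\tau^{1-q_+}\Psi_j(s),\qquad 0<\tau\le1.
\end{equation}
Also $t^{q_-}\le1+2\Psi_j(t)$. Test the equation with $\eta^{q_+}v_j$, where $\eta$ is a cutoff function equal to $1$ on $B_{1/2}$. Use \eqref{young} with $\tau$ a small multiple of $\eta$, and use the Sobolev inequality for the right-hand side. For $I_j=\int\eta^{q_+}\Psi_j(|\nH v_j|)$ we obtain
\[
I_j\le C+C\|f_j/\varepsilon_j\|_{L^r}(1+I_j).
\]
Thus $I_j$ is bounded, and we may assume that $v_j\to v$ a.e.\ and weakly in $HW^{1,q_-}(B_{1/2})$.

The integral of $|b_j(\nH v_j)|+|\nH v_j|$ over $B_{1/2}\cap\{|\nH v_j|>M\}$ tends to $0$ as $M\to\infty$, uniformly in $j$. Hence $b_j(\nH v_j)-A\nH v_j\to0$ in $L^1(B_{1/2})$, and $\dH(A\nH v)=0$. Fatou's lemma gives $\int_{B_{1/2}}v^2\le|B_1|$.

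Finally, by \eqref{young}, the functions $\Psi_j(|v_j|)$ are bounded in $HW^{1,1}(B_{1/2})$. They are therefore equi-integrable in $B_{1/4}$, and
\[
\varepsilon_j^{-2}\Ex(u_j-\ell_j-\varepsilon_j\ell_v,B_\theta)^2\to\theta^{-2}\fint_{B_\theta}|v-\ell_v|^2\le\frac1{16}.
\]
This is a contradiction.
\end{proof}

\begin{prop}\label{flat}
For each compact $\mathcal K\subset\mathcal U$ there are $\varepsilon_1,C_1>0$ with the following property. Let $\dH a_\lambda(\nH u)=f$ in $B_\rho(x)$, where $x$ is a Lebesgue point of $\nH u$. Let $\ell$ be affine with $(\lambda,\nH\ell)\in\mathcal K$. If $0<\varepsilon\le\varepsilon_1$ and
\[
\Ex(u-\ell,B_\rho(x))+P_f(x,\rho)\le\varepsilon,
\]
then $|\nH u(x)-\nH\ell|\le C_1\varepsilon$.
\end{prop}

\begin{proof}
We may take $x=0$ and $\rho=1$. We use Lemma \ref{decay} for a compact neighbourhood of $\mathcal K$ in $\mathcal U$. Set
\[
\kappa_k=\theta^k\Big(\fint_{B_{\theta^k}}|f|^r\Big)^{1/r},\qquad e_0=\varepsilon+\frac{\kappa_0}{\varepsilon_0},\qquad e_{k+1}=\frac{e_k}2+\frac{\kappa_{k+1}}{\varepsilon_0}.
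\]
Then $\sum_k e_k\le2(1+1/\varepsilon_0)\varepsilon$. If $\varepsilon_1$ is small, the lemma can be iterated, with slopes that stay in the chosen neighbourhood. It gives affine functions $\ell_k$, with $\ell_0=\ell$, such that
\[
\Ex(u-\ell_k,B_{\theta^k})\le e_k,\qquad|\nH\ell_{k+1}-\nH\ell_k|\le C_0e_k.
\]
By Jensen's inequality, $\fint_{B_{\theta^k}}|u-\ell_k|=o(\theta^k)$. By the Poincar\'e inequality, the same holds for suitable affine functions of slope $\nH u(0)$. Hence $\nH\ell_k\to\nH u(0)$, and the estimate follows.
\end{proof}

\subsection{Boundedness of the horizontal gradient}

\begin{prop}\label{lip}
Assume that $\G$ has step at most two, or that $a_\infty$ is linear. If $u$ solves \eqref{eq} in $B_\rho(x)$ and $x$ is a Lebesgue point of $\nH u$, then
\[
|\nH u(x)|\le C\Big(1+\Big(\fint_{B_\rho(x)}|\nH u|^q\Big)^{1/q}+P_f(x,\rho)^{1/(q-1)}\Big),
\]
where $C$ depends only on $\G$, $F$ and $r$.
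\end{prop}

\begin{proof}
We claim that there are $\lambda_0$, $C_2$ and a dyadic $\theta$ with the following property. Let $\dH a_\lambda(\nH v)=f$ in $B_1$, let $0$ be a Lebesgue point of $\nH v$, and suppose that
\begin{equation}\label{norm}
\lambda\ge\lambda_0,\qquad\fint_{B_1}|v|^q\le1,\qquad P_f(0,1)\le1/\lambda_0.
\end{equation}
Then either $|\nH v(0)|\le C_2$, or $\fint_{B_\theta}|v-c|^q\le\theta^q$ for some $c\in\R$.

Consider any sequence $v_j$ satisfying \eqref{norm} with $\lambda_0=j$. Testing with $\eta^qv_j$ and using \eqref{growth}, we bound $\|\nH v_j\|_{L^q(B_{1/2})}$ by a fixed constant. A subsequence converges in $L^q(B_{1/2})$ to a function $v$, and Minty's monotonicity argument gives $\dH a_\infty(\nH v)=0$. By Theorem \ref{thCM}, or by the linear theory, there is an affine $\ell$ with
\[
|\nH\ell|\le C_3,\qquad|v-\ell|\le C_3\theta^{1+\alpha}\quad\text{in }B_\theta,\quad\theta\le1/8.
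\]
Here $C_3\ge1$ and $\alpha$ do not depend on the sequence.

Fix $\lambda_1$ so large that $\mathcal K=[\lambda_1,\infty]\times\{1/2\le|\xi|\le C_3\}$ lies in $\mathcal U$, and let $\varepsilon_1,C_1$ be given by Proposition \ref{flat}. Choose $\theta$ with $C_3\theta^\alpha<1/2$ and $\Psi(C_3\theta^\alpha)<\varepsilon_1^2$. If $|\nH\ell|\le1/2$, the second alternative holds for large $j$. Otherwise Proposition \ref{flat} applies to $v_j$ in $B_\theta$ for large $j$, and the first alternative holds with $C_2=C_3+C_1\varepsilon_1$. So no sequence of counterexamples exists, and the claim follows.

Now rescale $u$ as in \eqref{scale}. Take for $c$ the mean of $u$, and for $\lambda$ a large multiple of the bracket in the statement. Then \eqref{norm} holds by the Poincar\'e inequality. Whenever the second alternative occurs, $\theta^{-1}(v\circ\delta_\theta-c)$ again satisfies \eqref{norm}. Hence either $|\nH v(0)|\le C_2$, or $\inf_c\fint_{B_{\theta^k}}|v-c|\le\theta^k$ for all $k$. In the latter case $|\nH v(0)|\le C$, because $0$ is a Lebesgue point.
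\end{proof}

\section{A Liouville theorem in step two}

In this section $\G$ has step two, and we classify the entire Lipschitz solutions. In exponential coordinates $\G=\R^m\times Z$, where $Z=\mathfrak g_2$. For $h\in Z$ we write $x+h$ for $x\exp(h)$. The map $x\mapsto x+h$ is a left translation, and $d_{CC}(x,x+h)\le C|h|^{1/2}$.

Let $\mathcal S_L$ be the set of $L$-Lipschitz solutions of $\dH a(\nH u)=0$ in $\G$. For $u\in\mathcal S_L$ with flux $\sigma$, we put
\[
w_h(x)=u(x+h)-u(x),\qquad D_h(x)=D(\nH u(x+h),\nH u(x)).
\]
For $\varepsilon>0$ we define
\begin{gather*}
O_\varepsilon(u)=\{x:\ |w_h(x)|>\varepsilon\text{ for some }|h|\le1/\varepsilon\},\qquad O(u)=\bigcup_{\varepsilon>0}O_\varepsilon(u),\\
e_\varepsilon[u](x)=\int_{|h|\le1/\varepsilon}\mathbf 1_{\{|w_h(x)|>\varepsilon\}}D_h(x)\,dh.
\end{gather*}
The set $O(u)$ is the union of the cosets of $Z$ on which $u$ is not constant. It has the form $O'\times Z$, with $O'$ open. Our aim is to prove that $\sigma$ vanishes there.

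\subsection{Central increments}

\begin{lemma}\label{cacc}
For $u\in\mathcal S_L$, $\varepsilon>0$ and all $R\ge R(\varepsilon)$,
\[
\int_{B_R}e_\varepsilon[u]\le\frac{C(L,\varepsilon)}R\int_{B_{3R}\cap O_\varepsilon(u)}|\sigma|.
\]
\end{lemma}

\begin{proof}
Let $\eta$ be a cutoff function between $B_R$ and $B_{2R}$, and let $|h|\le1/\varepsilon$. Subtract the equations for $u(\cdot+h)$ and $u$, and test with $\eta\operatorname{sgn}(w_h)(|w_h|-\varepsilon)_+$. Since $|w_h|\le C(L,\varepsilon)$, we get
\[
\int_{B_R\cap\{|w_h|>\varepsilon\}}D_h\le\frac CR\int_{B_{2R}\cap\{|w_h|>\varepsilon\}}\big(|\sigma(x)|+|\sigma(x+h)|\big)\,dx.
\]
If $|w_h(x)|>\varepsilon$, then both $x$ and $x+h$ belong to $O_\varepsilon(u)$. It remains to integrate in $h$.
\end{proof}

\begin{lemma}\label{rigid}
Let $u\in\mathcal S_L$. If $\sigma(x+h)=\sigma(x)$ for a.e.\ $(x,h)$ such that $w_h(x)\ne0$, then $\sigma=0$ a.e.\ in $O(u)$.
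\end{lemma}

\begin{proof}
On each coset of $Z$ in $O(u)$, the function $u$ is continuous and not constant. Given two points of the coset, $u$ therefore differs from both of their values on a nonempty open subset of the coset. By Fubini's theorem, $\sigma$ depends only on $\bar x$ in $O(u)$, up to a null set.

Suppose that $\nH u(x_0)\notin E$ at some point of differentiability $x_0\in O(u)$. Apply Proposition \ref{flat} at the Lebesgue points near $x_0$, with $\ell$ the affine approximation of $u$ at $x_0$. It shows that $\sigma\neq0$ a.e.\ near $x_0$. Hence $\sigma\ne0$ a.e.\ in $B'\times Z$, for some Euclidean ball $B'\subset O'$. By Lemma \ref{alg}, $\nH w_h=0$ there, so $w_h$ equals a constant $c(h)$ in $B'\times Z$. Now $kc(h)=c(kh)=O(\sqrt k)$ as $k\to\infty$. Thus $c(h)=0$ for all $h$, which contradicts $B'\subset O'$.
\end{proof}

\subsection{Flow lines}

The next lemma selects an approximate flow line of $\sigma$. It uses the regularized flow of Dacorogna--Moser type that is familiar in this theory; see \cite[Chapter 4]{Sant}.

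\begin{lemma}\label{curve}
Let $u\in\mathcal S_L$, and let $S\subset B_1$ be a Borel set with $M=\int_S\|\sigma\|>0$. Let $\theta>0$, $T\ge1$ and $0<\delta\le1/T$. There is a horizontal curve $\gamma:[0,T]\to\G$, with $\gamma(0)\in S$ and $\|\dot\gamma\|\le1$, such that
\begin{multline}\label{curveest}
\int_0^T\big(1-(u\circ\gamma)'\big)_+dt+\int_{|h|\le T}\Big(\osc_{[0,T]}(w_h\circ\gamma)-2\delta-\theta T\Big)_+dh\\
\le\theta+\frac{C(L,\theta)\,T}M\int_{B_{CT}}e_\delta[u].
\end{multline}
The constant in the radius depends only on $E$.
\end{lemma}

\begin{proof}
Put $n_\tau=\tau+\varrho_\tau*\|\sigma\|$ and $b_\tau=(\varrho_\tau*\sigma)/n_\tau$. The horizontal field $b_\tau$ is smooth, and $\|b_\tau\|\le1$. Its flow $\Phi_t$ is complete. It preserves the measure $n_\tau\,dx$, because $\dH(n_\tau b_\tau)=0$. For $\|v\|\le1$, let
\[
\Theta(x,v)=(1-\nH u(x)\cdot v)_++\int_{|h|\le T}\mathbf 1_{\{|w_h(x)|>\delta\}}\big(|\nH w_h(x)\cdot v|-\theta\big)_+dh.
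\]
By the invariance of the measure,
\[
\int_S\int_0^T\Theta(\Phi_t,b_\tau\circ\Phi_t)\,dt\;n_\tau\,dx\le T\int_{B_{CT}}\Theta(x,b_\tau)\,n_\tau\,dx.
\]
As $\tau\to0$, we have $\int_Sn_\tau\to M$, and the last integral tends to
\[
\int_{B_{CT}\cap\{\sigma\ne0\}}\Theta\big(x,\sigma/\|\sigma\|\big)\|\sigma\|\,dx\le C(L,\theta)\int_{B_{CT}}e_\delta[u].
\]
Here the first term of $\Theta$ vanishes by Lemma \ref{alg}, and the second is estimated by \eqref{alg2}. Hence, for small $\tau$, the integral $\int_0^T\Theta(\gamma,\dot\gamma)\,dt$ is bounded by the right-hand side of \eqref{curveest} for the trajectories issuing from a subset of $S$ of positive measure.

The flow preserves null sets. So, along almost every trajectory, the chain rule holds for $u$ at a.e.\ $t$, and for $w_h$ at a.e.\ $(t,h)$. We conclude with the inequality
\[
\osc_{[0,T]}(w_h\circ\gamma)\le2\delta+\int_0^T\mathbf 1_{\{|w_h\circ\gamma|>\delta\}}|(w_h\circ\gamma)'|\,dt.\qedhere
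\]
\end{proof}

The geometry of step two enters through the following lemma. It is related to the fact that infinite geodesics in step two are lines; see \cite{HLD}.

\begin{lemma}\label{loops}
Let $u\in\mathcal S_L$ satisfy $\nH u\in E$ a.e.\ in $O(u)$. Let $\gamma:[0,\infty)\to\G$ be horizontal, with $\|\dot\gamma\|\le1$ and $u(\gamma(T))-u(\gamma(0))\ge T$ for all $T$. If $\psi(h)=w_h(\gamma(t))$ is independent of $t$ for every $h$, then $\psi\equiv0$.
\end{lemma}

\begin{proof}
Suppose that $\psi(h_0)\neq0$. Since $w_{h_0}$ is Lipschitz, $O'$ contains the $\rho$-neighbourhood of $\bar\gamma$ for some $\rho>0$. By \eqref{upper}, $\|\dot\gamma\|=1$ a.e. Let $n(t)$ be the gradient of $\|\cdot\|$ at $\dot\gamma(t)$.

Given $s>0$ and $T\ge1$, choose $c_1,\dots,c_{2m+1}\in\mathbb C$ so that the function
\[
\varphi(t)=\sum_{j=1}^{2m+1}c_j\big(e^{2\pi\mathrm ijt/T}-1\big)
\]
satisfies
\[
\int_0^T\varphi\,\dot\gamma\,dt=0,\qquad\int_0^T\dot\varphi\,n\,dt=0,\qquad\pi\sum_jj|c_j|^2=s.
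\]
This is possible because the first two conditions amount to $2m$ complex linear equations. We have $|\varphi|\le C\sqrt s$ and $|\dot\varphi|\le C\sqrt s/T$, with $C=C(m)$. Take any $s$ with $C\sqrt s<\rho$.

Fix $h\in Z$ and indices $k\neq l$, and put $\zeta=(\operatorname{Re}\varphi)X_k+(\operatorname{Im}\varphi)X_l$. Let $\tilde\gamma$ be the horizontal lift of $\bar\gamma+\zeta$ starting at $\gamma(0)+h$. It stays in $O(u)$. Since $\zeta(0)=\zeta(T)=0$, the group law and an integration by parts give
\[
\tilde\gamma(T)=\gamma(T)+h+\int_0^T[\zeta,\dot\gamma]\,dt+\frac12\int_0^T[\zeta,\dot\zeta]\,dt=\gamma(T)+h+s[X_k,X_l].
\]
We apply \eqref{upper} to $\tilde\gamma$ and use that $\|\cdot\|$ is $C^1$ near its unit sphere. As $T\to\infty$,
\[
T+\psi(h+s[X_k,X_l])-\psi(h)\le\int_0^T\|\dot\gamma+\dot\zeta\|\,dt=T+\int_0^Tn\cdot\dot\zeta\,dt+o(1)=T+o(1).
\]
Thus $\psi(h+s[X_k,X_l])\le\psi(h)$ for all $h$ and all small $s>0$. Exchanging $k$ and $l$ gives equality. The brackets span $Z$, so $\psi$ is constant. Since $\psi(0)=0$, this is a contradiction.
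\end{proof}

We can now bound the flux by the energy. It is essential that the bound is linear, however small the flux may be.

\begin{prop}\label{key}
For all $L,\varepsilon>0$ there is $\delta>0$ such that, for every $u\in\mathcal S_L$ and $x\in\G$,
\[
\delta\int_{B_1(x)\cap O_\varepsilon(u)}|\sigma|\le\int_{B_{1/\delta}(x)}e_\delta[u].
\]
\end{prop}

\begin{proof}
If not, after translations there are $u_j\in\mathcal S_L$, with $u_j(0)=0$ and fluxes $\sigma_j$, such that
\begin{equation}\label{contra}
M_j:=\int_{B_1\cap O_\varepsilon(u_j)}\|\sigma_j\|>0,\qquad\int_{B_j}e_{1/j}[u_j]\le\frac{CM_j}j.
\end{equation}
By Lemma \ref{stab}, we may assume that $u_j\to u\in\mathcal S_L$ locally uniformly and $\sigma_j\to\sigma$ in $L^1_{loc}$. From now on $w_h$ refers to $u$.

Let $\mathcal C$ be a compact subset of $\{(x,h):w_h(x)\ne0\}$. For large $j$ we have $|u_j(x+h)-u_j(x)|>1/j$ on $\mathcal C$. Since $M_j$ is bounded, \eqref{contra} and \eqref{alg1} give $\sigma_j(x+h)-\sigma_j(x)\to0$ in $L^1(\mathcal C)$. Lemma \ref{rigid} therefore yields $\nH u\in E$ a.e.\ in $O(u)$.

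For each integer $k\geq1$, apply Lemma \ref{curve} to $u_j$, with $S=B_1\cap O_\varepsilon(u_j)$, $T=k$, $\theta=k^{-2}$ and $\delta=1/j$. By \eqref{contra}, we can take $j=j(k)\ge k$ so large that the right-hand side of \eqref{curveest} is at most $2k^{-2}$. A subsequence of the resulting curves converges locally uniformly to a horizontal curve $\gamma$ on $[0,\infty)$, with $\|\dot\gamma\|\le1$.

The first term in \eqref{curveest} gives $u(\gamma(T))-u(\gamma(0))\ge T$ for all $T$. The second term and Fatou's lemma show that $w_h\circ\gamma$ is constant for a.e.\ $h$, and hence for all $h$ by continuity. The choice of the starting points gives $\max_{|h|\le1/\varepsilon}|w_h(\gamma(0))|\ge\varepsilon$. This contradicts Lemma \ref{loops}.
\end{proof}

\subsection{Entire solutions}

\begin{teo}\label{liouville}
Let $\G$ have step at most two, and let $u$ be a Lipschitz solution of $\dH a(\nH u)=0$ in $\G$. Then $a(\nH u)$ is constant. Equivalently, either $u$ is affine or $\nH u\in E$ a.e.
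\end{teo}

\begin{proof}
In step one, only the last paragraph is needed. In step two, let
\[
V_\varepsilon(R)=\int_{B_R\cap O_\varepsilon(u)}|\sigma|.
\]
Integrate the inequality of Proposition \ref{key} over $x\in B_{R+1}$, and then apply Lemma \ref{cacc}. For each $\varepsilon$ we find $\delta$ and $C$ such that, for large $R$,
\[
V_\varepsilon(R)\le C\int_{B_{2R}}e_\delta[u]\le\frac{C}RV_\delta(6R).
\]
We iterate this inequality $N+1$ times and use the trivial bound $V_\delta(R)\le CR^N$. It follows that $V_\varepsilon(R)\le C/R$ for large $R$. Since $V_\varepsilon$ is nondecreasing, it vanishes. Hence $\nH u\in E$ a.e.\ in $O(u)$.

Now consider the equi-Lipschitz functions
\[
u_k(x)=\fint_{|h|<k}\big(u(x+h)-u(0+h)\big)\,dh.
\]
For fixed $h_0$, the balls $\{|h|<k\}$ and $\{|h-h_0|<k\}$ differ by a set of relative measure $O(1/k)$. The oscillation of $u(x+\cdot)$ on their union is $O(\sqrt k)$. So $u_k(x+h_0)-u_k(x)\to0$, and a subsequence of $u_k$ converges locally uniformly to a Lipschitz function of the form $U(\bar x)$.

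In $O(u)$ we have $\nH u_k\in E$ a.e., by convexity. Outside $O(u)$ every $w_h$ vanishes, so there $\nH w_h=0$ and $\nH u_k=\nH u$ a.e. Both properties pass to the weak${}^*$ limit. Therefore $\sigma(x)=a(\nabla U(\bar x))$ a.e., and $\operatorname{div}a(\nabla U)=0$ in $\R^m$.

Finally, apply Theorem \ref{thCF} to $U(R\,\cdot)/R$ and let $R\to\infty$. It shows that $a(\nabla U)$ is constant.
\end{proof}

\section{Continuity of the horizontal traffic intensity}

In this section we deduce the continuity of the flux by blow-up, and then return to problem \eqref{COT}.

\subsection{Continuity of the flux}

\begin{teo}\label{main}
Let $\G$ have step at most two, and let $F$ satisfy \textup{(F1)} and \textup{(F2)}. Let $u\in HW^{1,q}_{loc}(\Omega)$ solve \eqref{eq} in an open set $\Omega\subset\G$, with $f\in L^{N,1}_{loc}(\Omega)$. Then $u$ is locally Lipschitz and $a(\nH u)$ is continuous in $\Omega$.

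For $\Omega'\Subset\Omega''\Subset\Omega$, the modulus of continuity in $\Omega'$ depends only on $\G$, $F$, the two sets, a bound for $\|\nH u\|_{L^q(\Omega'')}$, and the rearrangement of $f|_{\Omega''}$.
\end{teo}

\begin{proof}
The Lipschitz bound follows from Proposition \ref{lip} and \eqref{lorentz}. Let $u_j$ be solutions, possibly all equal, for which the listed quantities are the same, and let $\sigma_j$ be their fluxes. Let $x_j\in\Omega'$ and $\rho_j\to0$. It suffices to show that, along a subsequence, the essential oscillation of $\sigma_j$ in $B_{\rho_j}(x_j)$ tends to $0$.

The functions $v_j(y)=(u_j(x_j\delta_{\rho_j}y)-u_j(x_j))/\rho_j$ have uniformly bounded horizontal gradients on balls that exhaust $\G$. By \eqref{lorentz}, their data $\tilde f_j$ satisfy $P_{\tilde f_j}(\cdot,1)\to0$ locally uniformly. By Lemma \ref{stab}, a subsequence of $v_j$ converges locally uniformly to an entire Lipschitz solution $v$. By Theorem \ref{liouville}, the fluxes $a(\nH v_j)$ converge in $L^1_{loc}$ to a constant $\sigma_\infty$. We claim that they converge in $L^\infty(B_1)$.

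If $\sigma_\infty\ne0$, then $v$ is affine with slope outside $E$. The claim follows from Proposition \ref{flat}, applied with $\ell=v$ at each Lebesgue point of $\nH v_j$ in $B_1$.

Suppose that $\sigma_\infty=0$ and that the claim fails. Along a subsequence, there are $\kappa>0$ and Lebesgue points $y_j\in B_{\rho_j}(x_j)$ of $\sigma_j$ with $|\sigma_j(y_j)|\ge2\kappa$. On the other hand, $\fint_{B_{\rho_j}(y_j)}|\sigma_j|\to0$. So there are radii $\rho_j'<\rho_j$ with $\fint_{B_{\rho_j'}(y_j)}|\sigma_j|=\kappa$. Repeat the blow-up with centers $y_j$ and radii $\rho_j'$. The new limit has length $\kappa>0$, so by the previous case the convergence is uniform. This contradicts $|\sigma_j(y_j)|\ge2\kappa$.
\end{proof}

\subsection{Horizontal Wardrop equilibria}

Let $\Omega,\mu,\nu,g$ be as in Section 2.2, and let $a$ be given by \eqref{ag}. Set
\[
\mathcal V=\{\chi\in L^p(\Omega,\R^m):\ \dH(\chi\mathbf 1_\Omega)=\mu-\nu\text{ in }\G\}.
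\]
The following equivalence goes back to \cite{BCS}, and to \cite{CClop} in $\mathbb H^n$. We include a proof valid in every Carnot group.

\begin{lemma}\label{beck}
Problem \eqref{COT} has a solution if and only if $\mathcal V\ne\emptyset$. In that case $\int_\Omega G(|\chi|)$ has a unique minimizer $\sigma$ in $\mathcal V$, and every solution $Q$ satisfies $\sigma_Q=\sigma$ and $i_Q=|\sigma|$. Moreover, $\sigma=a(\nH u)$ for some $u\in HW^{1,q}_{loc}(\Omega)$.
\end{lemma}

\begin{proof}
Every admissible $Q$ satisfies $\sigma_Q\in\mathcal V$ and $|\sigma_Q|\le i_Q$. Conversely, let $\chi\in\mathcal V$, and regard $\mathbf 1_\Omega\sum_k\chi_kX_k$ as a Euclidean vector measure. Its divergence is a finite measure. By Smirnov's theorem \cite[Theorem C]{Smirnov}, it is the sum of a divergence-free measure and a superposition of curves, with no cancellation of mass or of endpoints. These curves are tangent to $\chi$, hence horizontal, and they join $(\mu-\nu)_+$ to $(\mu-\nu)_-$ within $\overline\Omega$. Adding constant curves for the common part of $\mu$ and $\nu$, we obtain a plan with $i_Q\le|\chi|$. The first two assertions follow, because $G$ is strictly increasing and $G(|\cdot|)$ is strictly convex with $p$-growth.

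The functional $\int_\Omega G(|\chi|)$ is convex and continuous on $L^p$. So it has a subgradient $\xi\in L^q$ at $\sigma$ that annihilates $\mathcal V-\sigma$. Pointwise, the subgradient relation reads $\sigma=a(\xi)$. The space $\mathcal V-\sigma$ is the annihilator of $\{\nH\varphi|_\Omega:\varphi\in C_c^\infty(\G)\}$, so $\xi$ is an $L^q$ limit of such gradients. By the Poincar\'e inequality, $\xi=\nH u$ for some $u\in HW^{1,q}_{loc}(\Omega)$.
\end{proof}

\begin{teo}\label{wardrop}
Let $\G$ have step at most two, let $g$ satisfy \eqref{G}, and let $Q$ solve \eqref{COT}. Suppose that $\mu-\nu\in L^{N,1}_{loc}(U)$ in an open set $U\subset\Omega$. Then $i_Q$ and $\phi_Q=g(i_Q)$ are continuous in $U$. Moreover, there is a locally Lipschitz function $u$ on $U$ such that
\[
u(\gamma(t_2))-u(\gamma(t_1))\le L_{\phi_Q}(\gamma|_{[t_1,t_2]})
\]
for every horizontal arc in $U$. For $Q$-a.e.\ curve, equality holds on all of its arcs in $U$. In particular, these arcs minimize $L_{\phi_Q}$ among all horizontal curves in $U$ with the same endpoints.
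\end{teo}

\begin{proof}
Take $u$ and $\sigma$ from Lemma \ref{beck}. The regularity statements follow from Theorem \ref{main}. By \eqref{ag}, we have $|\nH u|\le\phi_Q$ and $\nH u\cdot\sigma=\phi_Q\,i_Q$ a.e. Since $\phi_Q$ is continuous, the inequality follows by mollification.

As $i_Q$ is absolutely continuous, $Q$-a.e.\ curve has zero length in any given null set. So the chain rule for $u$ holds along $Q$-a.e.\ curve, and
\[
\int\!\!\int_{\gamma^{-1}(U)}\big(\phi_Q(\gamma)|\dot\gamma|-(u\circ\gamma)'\big)\,dt\,dQ=\int_U(\phi_Q\,i_Q-\nH u\cdot\sigma)\,dx=0.
\]
The integrand on the left is nonnegative, so it vanishes.
\end{proof}

\section{Bottlenecks in step five}

In this section we show that Theorems \ref{main} and \ref{wardrop} fail in general Carnot groups. We fix $p\in(1,\infty)$ and take
\[
g(i)=1+i^{p-1},\qquad F(\xi)=\tfrac1q(|\xi|-1)_+^q.
\]
We construct a bundle of curves that spreads out at both ends, although every efficient route between its ends crosses a fixed ball.

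\subsection{The group and its efficient curves}

Fix an integer $d>3q$. On $\R^{2d+6}$ we use coordinates $(y,z,\alpha_+,\alpha_-)$, where $y,z\in\R$ and $\alpha_\pm=(t_\pm,b_\pm,v_\pm)\in\R\times\R\times\R^d$. Let
\begin{gather*}
X=(1-y^2)^2\partial_z+\sum_\pm(1\pm y)^2\Big(\frac{2\mp y}4\,\partial_{t_\pm}+\partial_{b_\pm}\Big),\\
Y=\partial_y,\qquad V_k=\sum_\pm\frac{1\pm y}2\,\partial_{v_{\pm,k}},\quad k=1,\dots,d.
\end{gather*}
The five coefficients of $X$ form a basis of the polynomials of degree at most $4$. A linear change of coordinates therefore gives $X=\sum_{j=0}^4y^j\partial_{z_j}$ and $V_k=\partial_{v_k}+y\partial_{\zeta_k}$. Hence $X,Y,V_1,\dots,V_d$ are left-invariant generators of a Carnot group $\G_d$ of step five, and we declare them orthonormal. The Haar measure is the Lebesgue measure, and the projection onto the first layer is
\[
(t,y,v),\qquad t=t_++t_-,\quad v=v_++v_-.
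\]
Along a horizontal curve with $|\dot t|\le1$ we have
\begin{equation}\label{ode}
\dot z=(1-y^2)^2\,\dot t,\qquad|\dot\alpha_\pm|\le C\big((1\pm y)^2+|\dot v|^2\big)\quad\text{where }|y|\le3.
\end{equation}
The first identity holds for all $y$. The \emph{delay} of a horizontal arc is its length minus the increment of $t$ along it. For a constant $C_*$ chosen in the next lemma, we set
\[
\Sigma_\pm=\{\pm y\ge3/4,\ |z|\le30,\ |\alpha_\mp|\le C_*\}.
\]

\begin{lemma}\label{bundle}
There are $C_*,T_0>0$ and horizontal curves $\gamma_\omega:\R\to\{|y|\le2\}$, indexed by the points of a cube $I\subset\{t=0\}$, with the following properties.
\begin{enumerate}
\item We have $t(\gamma_\omega(s))=s$ for all $s$, and $\gamma_\omega(\pm s)\in\Sigma_\pm$ for $s\ge T_0$.
\item Every arc of $\gamma_\omega$ has delay at most $1/30$.
\item The divergence-free field $\chi$ defined by
\[
\int\varphi\cdot\chi\,dx=\fint_I\int_\R\varphi(\gamma_\omega)\cdot\dot\gamma_\omega\,ds\,d\omega
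\]
belongs to $L^p(\G_d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Complete $(t,y,v)$ to a system of linear coordinates, and let $I$ be a small cube in $\{t=0\}$ centered at $0$. Write $y_0,v_0$ for the $y$ and $v$ coordinates of $\omega$, and put $\langle s\rangle=(1+s^2)^{1/2}$. Let $\gamma_\omega$ be the horizontal curve with $\gamma_\omega(0)=\omega$ and
\[
t=s,\qquad y=\tanh(s/30)+y_0\langle s\rangle^{-1},\qquad v=v_0\langle s\rangle^{1/3}.
\]
The delay of any arc is at most $\frac12\int_\R(\dot y^2+|\dot v|^2)\,ds$. For $\omega=0$ this equals $1/45$, and the integral of $(1-y^2)^2$ over each half-line equals $20$. The function $\langle s\rangle^{-1}$, its derivative, and the derivative of $\langle s\rangle^{1/3}$ all lie in $L^2\cap L^\infty$. So, if $I$ is small, (2) holds, and $|y|\le2$ and $|z|\le30$ on every curve.

The functions $1-y$ and $1+y$ are bounded in $L^2(0,\infty)$ and $L^2(-\infty,0)$ respectively. By \eqref{ode}, $\alpha_-$ is bounded for $s\ge0$ and $\alpha_+$ is bounded for $s\le0$. This proves (1).

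The coefficients of the vector fields depend only on $y$. Hence each coordinate other than $t,y,v$ equals its initial value plus a function of $(s,y_0,v_0)$. The map $(s,\omega)\mapsto\gamma_\omega(s)$ is thus injective, with Jacobian $J=\langle s\rangle^{d/3-1}$. On its image $|\chi|\le C/J$, and $\chi=0$ elsewhere. Therefore $\int|\chi|^p\le C\int_\R J^{1-p}\,ds$. This is finite because $(d/3-1)(p-1)>1$.
\end{proof}

We set $\beta=1/15$. The next lemma counts the transitions between the wells $y=\pm1$, in the manner of Modica and Mortola \cite{MM}.

\begin{lemma}\label{neck}
There is $K_0$ such that every horizontal curve from $\Sigma_-$ to $\Sigma_+$ with delay at most $\beta$ meets $B_{K_0}$.
\end{lemma}

\begin{proof}
Parametrize the curve by arc length, and put $M=\max\{3,\max|y|\}$. We have $\dot y^2+|\dot v|^2=1-\dot t^2\le2(1-\dot t)$ and $\int(1-\dot t)\le\beta$. Together with the formula for $\dot z$, this gives
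\begin{equation}\label{two}
\int(\dot y^2+|\dot v|^2)\le\frac2{15},\qquad\int(1-y^2)^2\le60+\frac{M^4}{15}.
\end{equation}
By the Cauchy--Schwarz inequality, $A=\int|1-y^2|\,|\dot y|$ satisfies $A^2\le8+2M^4/225$.

The curve crosses $y=0$. If $\max|y|\ge3$, then $A\ge\int_1^M(y^2-1)\,dy\ge2M^3/9$. This gives $A^2\ge4M^4/9$, which is incompatible with the upper bound. So $|y|<3$, $M=3$ and $A<3$.

Let $s_*$ be the first time at which $y=1/2$. If $y$ reached $-1/2$ after $s_*$, we would have
\[
A\ge\int_{-3/4}^{3/4}(1-y^2)\,dy+2\int_{-1/2}^{1/2}(1-y^2)\,dy=\frac{39}{32}+\frac{11}6>3.
\]
Hence $y\le1/2$ before $s_*$ and $y>-1/2$ after $s_*$. It follows that $(1+y)^2\le4(1-y^2)^2$ before $s_*$, and $(1-y)^2\le4(1-y^2)^2$ after $s_*$.

By \eqref{ode} and \eqref{two}, the variation of $\alpha_+$ before $s_*$, that of $\alpha_-$ after $s_*$, and the total variation of $z$ are bounded by a fixed constant. By the definition of $\Sigma_\pm$, all coordinates of the curve at time $s_*$ are bounded by a fixed constant.
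\end{proof}

\subsection{A discontinuous equilibrium}

We first produce one bottleneck, with its flux confined to a strip.

\begin{prop}\label{one}
There are $K,\kappa,C>0$ such that, for every large $T$, the equation $\dH a(\nH U)=0$ has a solution $U_T\in HW^{1,q}(B_T)$ with
\[
U_T=t+\beta\ \text{ where }|y|\ge\sqrt T,\qquad\int_{B_T}F(\nH U_T)\le C,\qquad\|a(\nH U_T)\|_{L^\infty(B_K)}\ge\kappa.
\]
Moreover $t\le U_T\le t+\beta$.
\end{prop}

\begin{proof}
Let $B=B_{K_0+1}$ and define
\[
u_0(x)=\min\Big\{t(x)+\beta,\ \inf_\gamma\big(t(\gamma(0))+L_{1+\mathbf 1_B}(\gamma)\big)\Big\},
\]
where $\gamma$ ranges over the horizontal curves from $\Sigma_-\setminus B$ to $x$. The function $u_0$ is $2$-Lipschitz, and $|\nH u_0|\le1$ outside $\overline B$. Also $t\le u_0\le t+\beta$, and $u_0=t$ on $\Sigma_-\setminus B$. By Lemma \ref{neck}, a curve from $\Sigma_-\setminus B$ to $\Sigma_+$ either has delay greater than $\beta$ or has length at least $1$ inside $B$. Hence $u_0=t+\beta$ on $\Sigma_+$.

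Consider the $1$-Lipschitz barrier
\[
l_T=\min\Big\{t+\beta,\ \sqrt{(t+2T)^2+(|y|-2)_+^2}-2T\Big\}\ge t.
\]
In the slab $\{|t|\le T\}$, which contains $B_T$, it equals $t$ where $|y|\le2$. For large $T$, it equals $t+\beta$ in the part of the slab where $|y|\ge\sqrt T$. Put $u_T=\max\{u_0,l_T\}$. Then $\int_{\G_d}F(\nH u_T)\le C$, independently of $T$.

Let $U_T$ minimize $\int_{B_T}F(\nH U)$ in $u_T+HW_0^{1,q}(B_T)$, and extend it by $u_T$ outside $B_T$. Truncation by a $1$-Lipschitz function does not increase the energy, and $l_T\le u_T\le t+\beta$. So we may choose the minimizer with $l_T\le U_T\le t+\beta$. Only the lower bound on the flux remains to be proved.

Let $\chi$ be the field of Lemma \ref{bundle}. It is divergence-free and belongs to $L^p$, so $\int\chi\cdot\nH(U_T-u_T)=0$. For large $T$ we have $u_T(\gamma_\omega(-T))=-T$ and $u_T(\gamma_\omega(T))=T+\beta$. Therefore
\begin{align*}
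\int_{\G_d}|\chi|\,(|\nH U_T|-1)_+&\ge\int_{\{|t|<T\}}\big(\chi\cdot\nH U_T-|\chi|\big)\\
&=\fint_I\Big(2T+\beta-\ell_H(\gamma_\omega|_{[-T,T]})\Big)\,d\omega\ge\frac1{30}.
\end{align*}
The functions $(|\nH U_T|-1)_+$ are bounded in $L^q(\G_d)$. By H\"older's inequality we can fix $K$, independent of $T$, so that the complement of $B_K$ contributes at most $1/60$ to the left-hand side. Then
\[
\|\chi\|_{L^1(B_K)}\,\|(|\nH U_T|-1)_+\|_{L^\infty(B_K)}\ge1/60,
\]
which is the required bound.
\end{proof}

\begin{teo}\label{counter}
Let $p\in(1,\infty)$, $g(i)=1+i^{p-1}$ and $d>3q$. In the step five Carnot group $\G_d$ there is a solution $u\in HW^{1,q}(B_1)$ of
\[
\dH\Big((|\nH u|-1)_+^{q-1}\frac{\nH u}{|\nH u|}\Big)=0
\]
whose flux $\sigma$ is such that no representative of $|\sigma|$ is continuous at $0$. If $p=2$, then $u$ is locally Lipschitz.

Moreover, there are a smooth bounded domain $\Omega\ni0$ and probability measures $\mu,\nu$ on $\partial\Omega$ for which \eqref{COT} has solutions, and the intensity of every solution is discontinuous at $0$.
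\end{teo}

\begin{proof}
Put $T_j=16^j$, $\rho_j=2/T_j$ and $x_j=\exp(2^{-j}Y)$. We consider $j\ge j_0$, where $j_0\geq3$ is large enough for Proposition \ref{one}. The function
\[
u_j(x)=\rho_j\big(U_{T_j}(\delta_{1/\rho_j}(x_j^{-1}x))-\beta\big)
\]
is a solution in $B_2(x_j)\supset B_1$. It equals $t$ outside the strip $S_j=\{|y-2^{-j}|<2\cdot4^{-j}\}$. These strips are pairwise disjoint and lie in $\{y>0\}$. Furthermore,
\[
|u_j-t|\le\beta\rho_j,\qquad\int_{B_1}|\nH(u_j-t)|^q\le C|S_j\cap B_1|+C\rho_j^N.
\]
Hence the series $u=t+\sum_{j\ge j_0}(u_j-t)$ converges in $HW^{1,q}(B_1)$.

Since $a(\nH t)=0$, the flux of $u$ is $\sigma=\sum_ja(\nH u_j)$. This series converges in $L^p(B_1)$, so $\dH\sigma=0$. The flux vanishes in $\{y<0\}$, while $\|\sigma\|_{L^\infty(B_{K\rho_j}(x_j))}\ge\kappa$ for all large $j$. These balls converge to $0$, so $|\sigma|$ has no representative that is continuous there. If $p=2$, then $a_\infty(\xi)=\xi$ is linear, and $u$ is locally Lipschitz by Proposition \ref{lip}.

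By the coarea formula, there is a Euclidean ball $\Omega\Subset B_1$, centered at $0$, such that $\dH(\sigma\mathbf 1_\Omega)$ is a finite measure on $\partial\Omega$. This measure has total mass zero. The field $\nH u$ is a subgradient of $\int_\Omega G(|\cdot|)$ at $\sigma$, and it is a limit in $L^q(\Omega)$ of gradients of functions in $C_c^\infty(\G_d)$. Hence $\sigma$ minimizes this functional among the fields on $\Omega$ whose extensions by zero have the same divergence. Since $\sigma\not\equiv0$ in $\Omega$, that divergence is not zero. After a dilation, which multiplies its total variation by the $(N-1)$-th power of the dilation factor, it is a difference $\mu-\nu$ of probability measures. By Lemma \ref{beck}, problem \eqref{COT} has solutions, and each of them satisfies $i_Q=|\sigma|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Beckmann} M. Beckmann, \emph{A continuous model of transportation}, Econometrica 20 (1952).

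\bibitem{BDGP} V. B\"ogelein, F. Duzaar, R. Giova, A. Passarelli di Napoli, \emph{Higher regularity in congested traffic dynamics}, Math. Ann. 385 (2023).

\bibitem{BLU} A. Bonfiglioli, E. Lanconelli, F. Uguzzoni, \emph{Stratified Lie groups and potential theory for their sub-Laplacians}, Springer, 2007.

\bibitem{BCS} L. Brasco, G. Carlier, F. Santambrogio, \emph{Congested traffic dynamics, weak flows and very degenerate elliptic equations}, J. Math. Pures Appl. 93 (2010).

\bibitem{BM} A. Bravo-Doddoli, R. Montgomery, \emph{Geodesics in jet space}, Regul. Chaotic Dyn. 27 (2022); arXiv:2109.13835.

\bibitem{CJS} G. Carlier, C. Jimenez, F. Santambrogio, \emph{Optimal transportation with traffic congestion and Wardrop equilibria}, SIAM J. Control Optim. 47 (2008).

\bibitem{CE} M. Chipot, L. C. Evans, \emph{Linearisation at infinity and Lipschitz estimates for certain problems in the calculus of variations}, Proc. Roy. Soc. Edinburgh Sect. A 102 (1986).

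\bibitem{CC} M. Circelli, G. Citti, \emph{Transport densities and congested optimal transport problem in the Heisenberg group}, arXiv preprint, 2023.

\bibitem{CCC} M. Circelli, G. Citti, A. Clop, \emph{Lipschitz regularity for solutions to an orthotropic $q$-Laplacian-type equation in the Heisenberg group}, 2025.

\bibitem{CClop} M. Circelli, A. Clop, \emph{A continuous model of transportation in the Heisenberg group}, preprint, 2024.

\bibitem{CM} G. Citti, S. Mukherjee, \emph{Regularity of quasi-linear equations with H\"ormander vector fields of step two}, Adv. Math. 408 (2022); arXiv:2110.04377.

\bibitem{CF} M. Colombo, A. Figalli, \emph{Regularity results for very degenerate elliptic equations}, J. Math. Pures Appl. 101 (2014).

\bibitem{CF2} M. Colombo, A. Figalli, \emph{An excess-decay result for a class of degenerate elliptic equations}, Discrete Contin. Dyn. Syst. Ser. S 7 (2014).

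\bibitem{GN} N. Garofalo, D.-M. Nhieu, \emph{Isoperimetric and Sobolev inequalities for Carnot--Carath\'eodory spaces and the existence of minimal surfaces}, Comm. Pure Appl. Math. 49 (1996).

\bibitem{HLD} E. Hakavuori, E. Le Donne, \emph{Blowups and blowdowns of geodesics in Carnot groups}, J. Differential Geom. 123 (2023).

\bibitem{Hormander} L. H\"ormander, \emph{Hypoelliptic second order differential equations}, Acta Math. 119 (1967).

\bibitem{KM} T. Kuusi, G. Mingione, \emph{A nonlinear Stein theorem}, Calc. Var. Partial Differential Equations 51 (2014).

\bibitem{MS} A. Mallick, S. Sil, \emph{Excess decay for quasilinear equations in the Heisenberg group and consequences}, arXiv:2410.00764.

\bibitem{MM} L. Modica, S. Mortola, \emph{Un esempio di $\Gamma^-$-convergenza}, Boll. Un. Mat. Ital. B 14 (1977).

\bibitem{MZ} S. Mukherjee, X. Zhong, \emph{$C^{1,\alpha}$-regularity for variational problems in the Heisenberg group}, Anal. PDE 14 (2021).

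\bibitem{Pansu} P. Pansu, \emph{M\'etriques de Carnot--Carath\'eodory et quasiisom\'etries des espaces sym\'etriques de rang un}, Ann. of Math. 129 (1989).

\bibitem{Sant} F. Santambrogio, \emph{Optimal transport for applied mathematicians}, Birkh\"auser, 2015.

\bibitem{SV} F. Santambrogio, V. Vespri, \emph{Continuity in two dimensions for a very degenerate elliptic equation}, Nonlinear Anal. 73 (2010).

\bibitem{Smirnov} S. K. Smirnov, \emph{Decomposition of solenoidal vector charges into elementary solenoids, and the structure of normal one-dimensional flows}, St. Petersburg Math. J. 5 (1994).

\bibitem{Strunk} M. Strunk, \emph{Gradient regularity for widely degenerate elliptic partial differential equations}, arXiv:2506.11708.

\bibitem{Wardrop} J. G. Wardrop, \emph{Some theoretical aspects of road traffic research}, Proc. Inst. Civ. Eng. 1 (1952).

\bibitem{Zhong} X. Zhong, \emph{Regularity for variational problems in the Heisenberg group}, arXiv:1711.03284.

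\end{thebibliography}

\end{document}
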